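\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}

\title{Constant Bit-size Transformers with Geometric-Offset Attention\\ Need Superlinear Chain of Thought for a Linear-Time Language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Li and Wang showed that constant bit-size Transformers can simulate a space-$s$ Turing machine with $O(s^c)$ chain-of-thought (CoT) steps per machine step, for any $c>0$. They proposed attention at the offsets $1,2,4,8,\ldots$ as an architecture for efficient reasoning, and asked whether the slowdown can be made constant. We prove that for this architecture it cannot. Deciding palindromes takes linear time on two tapes but requires $\omega(n)$ CoT steps, for any constant number of layers and heads, any context window, and softmax as well as hardmax attention. The bound is unconditional and assumes nothing about how the Transformer organizes its computation. For unique hard attention we prove more. Palindromes require $n(\log n)^{1/2-o(1)}$ steps, reversing a string requires $n(\log n)^{1-o(1)}$ steps, which is nearly tight, and no other fixed pattern of logarithmically many offsets achieves constant slowdown. The main technical contribution is a way to certify content-dependent attention across a cut of the context with $o(1)$ bits per token.
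\end{abstract}

\section{Introduction}

Transformers with chain of thought (CoT) are Turing complete \cite{perez}. With logarithmic precision they are also efficient: a step of a multi-tape Turing machine (TM) costs $O(1)$ CoT steps \cite{ms}. Li and Wang \cite{lw1} showed that universality survives at constant bit-size, with a slowdown proportional to the space bound $s(n)$. They later reduced the slowdown to $O(s(n)^c)$ for every $c>0$ \cite{lw2}. Both papers ask whether it can be brought down to a constant.

The second paper also suggests where to look. Its heads read the context at offsets that form a geometric progression, and the slowdown falls as the progression gets denser. Li and Wang therefore recommend \emph{geometric-offset attention}, in which a query sees the tokens $1,2,4,8,\ldots$ positions back, much as in LogSparse Transformers \cite{logsparse} and PowerAttention \cite{power}. A single head of this kind has access to every scale, and can use the content of the tokens to choose among the scales or to combine them.

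To rule out constant slowdown, it is not enough to show that step-by-step simulation is slow, since a Transformer may decide the same language by a different algorithm. One needs a language that is easy for TMs, together with a superlinear lower bound on every CoT that decides it. We give such bounds; see Table~\ref{tab}.

\begin{table}[t]
\centering\small
\caption{CoT length for two tasks that a two-tape TM solves in linear time. The upper bounds for palindromes are instances of general simulations. `Bits' is the number of bits stored per position.}\label{tab}
\begin{tabular}{llllc}
\toprule
\textbf{Source} & \textbf{Bits} & \textbf{Attention} & \textbf{Task} & \textbf{Total CoT}\\
\midrule
\cite{ms} & $O(\log n)$ & no positional encoding & palindromes & $O(n)$\\
\cite{lw1} & $O(1)$ & one offset & palindromes & $O(n^2)$\\
\cite{lw2} & $O(1)$ & $O(1/c)$ offsets & palindromes & $O(n^{1+c})$\\
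\midrule
Theorem~\ref{thm:main} & $O(1)$ & geometric, soft or hard & palindromes & $\omega(n)$\\
Theorem~\ref{thm:hard}(a) & $O(1)$ & geometric, unique hard & palindromes & $\Omega(n\sqrt{\log n}/\log\log n)$\\
Theorem~\ref{thm:hard}(b) & $O(1)$ & log-sparse, unique hard & palindromes & not $O(n)$\\
Theorem~\ref{thm:hard}(c) & $O(1)$ & geometric, unique hard & reversal & $\Omega(n\log n/(\log\log n)^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}

Call a relative positional encoding \emph{geometric} if it changes value only near $0$, near the powers of a fixed integer $q\ge2$, and near $O(1)$ further offsets that may depend arbitrarily on the input length $n$. In between, a head may be masked or may attend densely. This covers the constructions of \cite{lw1,lw2} and the pattern $1,2,4,8,\ldots$, with any context window or none. We also allow an arbitrary absolute positional encoding of $O(1)$ bits per position. Formal definitions are in Section~\ref{sec:prelim}.

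\begin{theorem}\label{thm:main}
A constant bit-size Transformer with a geometric encoding needs $\omega(n)$ CoT steps to decide whether a binary string of even length $n$ is a palindrome. This holds for any mixture of softmax, average-hardmax, leftmost-hardmax and rightmost-hardmax heads.
\end{theorem}

So these Transformers are universal with slowdown $s(n)^c$ for every $c>0$, but never with constant slowdown. The theorem allows softmax to be evaluated exactly before its output is rounded. A head can therefore compute exact majorities over all scales at once.

For unique hard attention we obtain explicit rates, and we show that a different placement of the offsets does not help. Call an encoding \emph{log-sparse} if the powers of $q$ are replaced by any fixed set with $O(\log X)$ elements below $X$.

\begin{theorem}\label{thm:hard}
Consider a constant bit-size Transformer whose heads use leftmost or rightmost hardmax, and let $T(n)$ be its worst-case CoT length, for even $n$.
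\begin{itemize}
\item[(a)] If it has a geometric encoding and decides palindromes, then $T(n)=\Omega(n\sqrt{\log n}/\log\log n)$.
\item[(b)] If it has a log-sparse encoding and decides palindromes, then $T(n)>n(\log\log n)^{0.4}$ for infinitely many $n$.
\item[(c)] If it has a geometric encoding and reverses its input, then $T(n)=\Omega(n\log n/(\log\log n)^2)$. For $n$ a power of two, some such Transformer reverses its input in $O(n\log n)$ steps.
\end{itemize}
\end{theorem}

Our results do not cover encodings that change value at many more offsets. For those, the question of Li and Wang remains open. The proof has three steps.

\paragraph{Step 1: From palindromes to certificates.} We color position $i$ by the half of the unit circle that contains $\theta i$. A suitable frequency $\theta$ separates a constant fraction of the mirror pairs of the input, while positions at any given attention offset rarely get different colors. A \emph{certificate} is information about a run such that two runs that share it can be spliced along the coloring. We show that a certificate must have entropy $\Omega(n)$ (Theorem~\ref{thm:splice}). It remains to find certificates of $o(1)$ bits per position. This is the hard part. A query sees $\Theta(\log n)$ offsets, so even under a good coloring a constant fraction of the queries see a position of the other color.

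\paragraph{Step 2: Certificates for selecting heads.} For hardmax we must certify that no better key is present on the other side. A container argument shows that after $o(1)$ bits of advice per position, every query finds its winner in a short list that is known in advance (Theorem~\ref{thm:select}).

\paragraph{Step 3: Certificates for averaging heads.} For softmax, the few keys on the other side matter only if a weighted sum is close to a rounding threshold. A Transformer might arrange for this to happen all the time. We show that in that case most of the terms of the sum are predictable, so they are cheap to certify (Theorem~\ref{thm:average}).

\subsection{Other related works}

\paragraph{CoT lower bounds.} Amiri et al.\ \cite{amiri} and Tomlinson et al.\ \cite{bapo} prove essentially linear lower bounds. As noted in \cite{amiri}, going further in a model that simulates TMs efficiently would give superlinear lower bounds for multi-tape TMs. Le, Pavan and Vinodchandran \cite{hier} derive a CoT hierarchy from the time hierarchy theorem by padding. The problems in our bounds are, in contrast, solvable in linear time.

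\paragraph{Efficient simulations.} Constant slowdown is known when the number of bits stored per position grows, through precision \cite{ms}, through depth and width \cite{be}, or through looping \cite{zl}. Theorem~\ref{thm:main} shows that with a geometric encoding a model of fixed size does not suffice.

\paragraph{Machine lower bounds.} Step 1 follows the pattern of Hennie's crossing-sequence argument \cite{hennie}. Regan \cite{regan} uses separators to prove superlinear bounds for circuits whose neighborhoods grow polynomially, a property that logarithmically many offsets destroy. The lower bounds for multi-queue machines in \cite{huhne,petersen} and for oblivious machines in \cite{pf} concern online computation, in which each answer is due before the next input symbol is read.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\ldots,N\}$, and $\|y\|$ for the distance from $y$ to the nearest integer. Logarithms are binary. $H$ denotes entropy and $I$ mutual information.

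\subsection{Transformer architecture}

We use an abstraction that contains the decoder of \cite{lw2}. Position $i$ holds a token $v_i$ and hidden vectors $h_i^0,\ldots,h_i^L$. The first $n$ tokens are the input $x\in\{0,1\}^n$; fixed delimiters around $x$ would not affect the proofs.
\begin{itemize}
\item $h_i^0$ is a function of $v_i$ and an absolute code of the position $i$.
\item $h_i^{\ell+1}$ is a function of $h_i^\ell$ and the outputs at $i$ of the heads of layer $\ell$.
\item For $i\ge n$, the token $v_{i+1}$ is a function of $h_i^L$.
\end{itemize}
A head of layer $\ell$ gives each $j\le i$ a value vector, which is a function of $h_j^\ell$, and a score
\[
f\bigl(h_i^\ell,h_j^\ell,\pos(i-j)\bigr)\in\mathbb{R}\cup\{-\infty\},
\]
which is finite for $j=i$. Masks and context windows are expressed by the score $-\infty$. A \emph{selecting} head returns the value at the leftmost, or at the rightmost, position of maximum score. An \emph{averaging} head computes exactly the softmax-weighted mean of the values, or their plain mean over the positions of maximum score. It then rounds each coordinate by a step function with finitely many steps.

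The Transformer has \emph{constant bit-size} if the tokens, hidden vectors, absolute codes and values of $\pos$ range over finite sets, and these sets, the number of layers and heads, and the functions above are independent of $n$.\footnote{The definition in \cite{lw2} counts only the learnable parameters, but the construction there has all these properties, and Zhou and Lu \cite{zl} require constant-precision intermediate values explicitly. Some bound on the activations is needed to distinguish the question from the one settled in \cite{ms}.} The assignment of absolute codes to positions, and of values of $\pos$ to offsets, may depend on $n$ and need not be computable.

The \emph{state} of position $i$ is $z_i=(v_i,h_i^0,\ldots,h_i^L)$. It lies in a fixed finite set $\Sigma$. The sequence of states is the \emph{run} on $x$. The answer is the first generated token that is \textsc{accept} or \textsc{reject}, and $T(n)$ is the maximum number of tokens generated up to the answer. We let generation continue after the answer, so that runs have any length we need.

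\subsection{Sparse positional encodings}

Fix a set $D_0$ of nonnegative integers with $0\in D_0$. The encoding has \emph{pattern} $D_0$ if there is a constant $k\ge1$ with the following property. For every $n$ there is a set $D$, consisting of $D_0$ and at most $k$ \emph{extra} offsets, such that
\[
\pos(\Delta)=\pos(\Delta+1)\quad\text{whenever }\Delta\text{ has distance more than }k\text{ from }D.
\]
The edge of a context window is one extra offset. The encoding is \emph{geometric} if $D_0=\{0,1,q,q^2,\ldots\}$ for an integer $q\ge2$. It is \emph{log-sparse} if $|D_0\cap[0,X]|=O(\log X)$.

\subsection{Three standard tools}

\begin{fact}[Dirichlet]\label{f:dir}
For reals $y_1,\ldots,y_s$ and an integer $Q\ge2$, some integer $1\le v\le Q^s$ satisfies $\|vy_j\|\le1/Q$ for all $j$.
\end{fact}

The next fact is a weak form of the rejection sampling lemma of \cite{hjmr}.

\begin{fact}\label{f:ref}
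For finite random variables $X,Y$ there is a function $g$ such that $(X,g(X))$ always lies in the support of $(X,Y)$, and $H(g(X))\le2I(X;Y)+1$.
\end{fact}
\begin{proof}
Let $p(x)$ be the probability that $(x,Y)$ lies in the support. Then $I(X;Y)\ge\E\log(1/p(X))$. Draw an infinite list of independent copies of $Y$, and let $K(x)$ be the index of the first one that forms a pair in the support with $x$. Its mean is $1/p(x)$, so by Jensen's inequality some fixed list has $\E\log K(X)\le I(X;Y)$. Since $\sum_{j\ge1}1/(2j^2)<1$, we get $H(K(X))\le\E\log(2K(X)^2)$. Let $g(x)$ be the entry with index $K(x)$.
\end{proof}

\begin{fact}[Pinning \cite{montanari,rt}]\label{f:pin}
Let $Z_1,\ldots,Z_s,\Pi$ be finite random variables with $H(Z_b)\le h$ for all $b$. Choose $t$ uniformly from $\{0,\ldots,P-1\}$, and $b_1,\ldots,b_t$ uniformly and independently from $[s]$. Then
\[
\E\sum_{b,b'\in[s]}I(Z_b;Z_{b'}\mid\Pi,Z_{b_1},\ldots,Z_{b_t})\le s^2h/P.
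\]
\end{fact}
\begin{proof}
Let $F(t)=\E\,H(Z_b\mid\Pi,Z_{b_1},\ldots,Z_{b_t})\in[0,h]$ with $b$ uniform. For fixed $t$ the expected sum equals $s^2(F(t)-F(t+1))$. Average over $t$.
\end{proof}

\section{Step I: From palindromes to certificates}\label{sec:one}

Let $n$ be large and even. Let $M$ be an integer with $2k<M\le\lceil\log n\rceil$, and let $N\ge n$ be a multiple of $M$. We consider the first $N$ positions of the run $z$ on a uniformly random palindrome $x$.

\paragraph{Blocks.} Divide $[N]$ into consecutive \emph{blocks} of length $M$, and let $Z_b\in\Sigma^M$ be the content of block $b$. The \emph{core} of a block omits its first $k$ and last $k$ positions. The \emph{summary} of a block records the states outside the core. It also records, for each $\gamma\in\Sigma$, how often $\gamma$ occurs in the core and its first and last position there. A position whose state is recorded in this way is \emph{listed}. Let $\Pi_0$ be the sequence of all summaries. It takes $O(N\log M/M)$ bits.

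A \emph{boundary block} of position $i$ is a block that contains $i-d$ for some $d\in D$. In particular, the block of $i$ is one. The definition of $D$ gives the following.

\begin{fact}\label{f:core}
If a block before $i$ is not a boundary block of $i$, then $\pos(i-j)$ is the same for all $j$ in its core.
\end{fact}

\paragraph{Colorings.} A \emph{seed} $\rho$ is a random variable independent of $x$. It includes a frequency $\theta\in[1/n,n^{-1/2}]$ and a phase $\alpha$, which is uniform in $[0,1)$ and independent of the rest of the seed. Block $b$ gets color $0$ if the fractional part of $\theta Mb+\alpha$ is less than $1/2$, and color $1$ otherwise. Let $\chi(i)$ be the color of the block of $i$. For fixed $\theta$,
\begin{equation}\label{eq:cut}
\Bigl|\Pr_\alpha[\chi(i)\ne\chi(j)]-2\|\theta(i-j)\|\Bigr|\le2M/\sqrt n.
\end{equation}
The \emph{splice} of two runs $z,z'$ agrees with $z$ on color $0$ and with $z'$ on color $1$.

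\paragraph{Certificates.} A \emph{certificate} for a head is a function $c(x,\rho)$ that includes $\Pi_0$ and has the following property. Suppose palindromes $x,x'$ with runs $z,z'$ satisfy $c(x,\rho)=c(x',\rho)$. Then the head, evaluated on the splice, has the same output as in $z$ at every position of color $0$, and the same output as in $z'$ at every position of color $1$.

\begin{theorem}\label{thm:splice}
Suppose the Transformer decides palindromes and $N\ge n+T(n)$. If $c$ is a certificate for all its heads, then $H(c\mid\rho)\ge n/14$.
\end{theorem}

\begin{proof}
Fix $\rho$, let $c(x,\rho)=c(x',\rho)$, and let $y$ be the splice. Its hidden vectors obey the layer equations, because all head outputs are preserved. It obeys the next-token rule inside each block. It also obeys this rule between blocks, because $z$ and $z'$ agree at both ends of every block. Hence $y$ is the run on the spliced input. It has the same summaries as $z$, and these determine the first answer token. So the spliced input is accepted, and it must be a palindrome.

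Call a mirror pair $\{j,n+1-j\}$ \emph{split} if its positions have different colors. We have shown that $x$ and $x'$ agree on every split pair. Thus $c$ determines the bits of $x$ on the split pairs, and $H(c\mid\rho)$ is at least the expected number of such pairs.

We have $2\|t\|\ge(1-\cos2\pi t)/\pi$ for all $t$. A geometric series gives $|\sum_{a=1}^\nu\cos2\pi\theta(d+2a)|\le1/\sin2\pi\theta\le n/4$ for all $d$ and $\nu$. Therefore
\begin{equation}\label{eq:split}
\sum_{a=1}^{\nu}2\|\theta(d+2a)\|\ge\frac{\nu-n/4}{\pi}.
\end{equation}
The mirror pairs have differences $1,3,\ldots,n-1$. By \eqref{eq:cut} and \eqref{eq:split}, the expected number of split pairs is at least $n/(4\pi)-o(n)\ge n/14$.
\end{proof}

The next two lemmas supply the frequencies. For a geometric encoding, one frequency handles all offsets outside a narrow band of scales.

\begin{lemma}\label{l:geo}
Let the encoding be geometric, let $Q\ge2$ be an integer, and put $w=\lceil(k+1)\log_qQ\rceil$. For every integer $r\ge w$ there is $\theta_r\in[q^{-r},Q^kq^{-r}]$ such that
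\[
\sum_{d\in D\setminus\{q^{r-w},\ldots,q^{r-1}\}}\|\theta_rd\|\le\frac{k+1}{Q}.
\]
\end{lemma}
\begin{proof}
By Fact~\ref{f:dir}, choose $\theta_r=vq^{-r}$ with $1\le v\le Q^k$ so that each extra offset contributes at most $1/Q$. The powers $q^u$ with $u\ge r$ contribute $0$. Those with $u<r-w$ contribute at most $Q^kq^{-w}\le1/Q$ in total.
\end{proof}

\begin{lemma}\label{l:sparse}
Let the encoding be log-sparse and put $U=\lceil(\log\log n)^{0.9}\rceil$. For infinitely many even $n$ there is a random $\theta\in[1/n,n^{-1/2}]$ with $\E\|\theta d\|\le2/U$ for all $d\in D\cap[0,nU]$.
\end{lemma}
\begin{proof}
We first choose $n$. Let $a_t=|D_0\cap[2^t,2^{t+1})|$, and let $c$ be a positive integer with $\sum_{t\le J}a_t\le cJ$ for all $J\ge1$. Call $t$ \emph{bad} if $\sum_{|t'-t|\le u}a_{t'}>18cu$ for some integer $u\ge1$. For $t\in[J,2J)$ this forces $u<J$. Suppose every $t\in[J,2J)$ is bad. Take a minimal cover of this range by the corresponding intervals $[t-u,t+u]$. They lie in $[0,3J]$ and cover no point more than twice. Hence
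\[
J\le\sum3u<\frac{3}{18c}\cdot2\cdot3cJ=J,
\]
a contradiction. So infinitely many $t$ are not bad. For $n=2^t$ and $\kappa=18c+k$ we then have
\[
|D\cap[n2^{-u},n2^u]|\le\kappa u\quad\text{for all integers }u\ge1.
\]

Put $\mu=\lceil\log U\rceil$, $u_0=\mu$ and $u_{a+1}=(\kappa+1)\mu u_a$. For $0\le a<U$, Fact~\ref{f:dir} gives $\theta_a=v_a/n$ with $1\le v_a\le2^{\mu\kappa u_a}$ such that $\|\theta_ad\|\le1/U$ for all $d\in D\cap[n2^{-u_a},nU]$. For $d<n2^{-u_{a+1}}$ we have $\theta_ad\le2^{-\mu u_a}\le1/U$ as well. The remaining range $[n2^{-u_{a+1}},n2^{-u_a})$ contains a given $d$ for at most one $a$. So we may take $\theta=\theta_a$ with $a$ uniform. Finally, $\log u_U=O(U\log\log U)=o(\log\log n)$, so $v_a\le2^{u_U}\le\sqrt n$.
\end{proof}

\section{Step II: Short certificates for selecting heads}

In this section we treat leftmost and rightmost hardmax, and deduce Theorem~\ref{thm:hard}(a) and (b). Part (c) is proved in Appendix~\ref{app}.

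\begin{theorem}\label{thm:select}
Suppose the seed satisfies $\Pr[\chi(i)\ne\chi(i-d)]\le\beta$ for all $d\in D$ and $d<i\le N$. Then every selecting head has a certificate $c$ with
\[
H(c\mid\rho)=O\Bigl(N\Bigl(\frac{\log M}{M}+M\beta\Bigr)\Bigr),
\]
where the constant depends only on $|\Sigma|$ and $k$.
\end{theorem}

The idea is that of the Kleitman--Winston container algorithm \cite{kw}. If a query passes over many possible keys before it reaches its winner, then naming that query reveals that all of those keys are absent. This can happen only a limited number of times.

\begin{proof}
A \emph{query} is a pair $(i,\gamma)\in[N]\times\Sigma$, and a \emph{candidate} is a pair $(j,\gamma')\in[N]\times\Sigma$. The query $(i,\gamma)$ ranks the candidates with $j\le i$ by score. It breaks ties by position as the head does, and then by a fixed order on $\Sigma$. These rankings do not depend on the input. A candidate $(j,\gamma')$ is \emph{present} in $z$ if $z_j=\gamma'$. The \emph{winner} at $i$ is the highest present candidate in the ranking of $(i,z_i)$. By Fact~\ref{f:core}, in any sequence of states,
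\begin{equation}\label{eq:win}
\text{the winner at $i$ is at a listed position or in a boundary block of $i$.}
\end{equation}

\paragraph{Shortlists.} Initially all candidates are \emph{live}. For $i=1,\ldots,N$, do the following. As long as the winner at $i$ is not among the $M$ highest live candidates of $(i,z_i)$, append this query to a \emph{record} and delete those $M$ candidates.

Deleted candidates outrank a winner, so present candidates are never deleted. The record has at most $|\Sigma|N/M$ entries. It is sorted by position, so it is determined by a multiset of queries and takes $O(N\log M/M)$ bits. It also determines the final live set. The \emph{shortlist} of a query consists of its $M$ highest candidates in the final live set, or of all of them if there are fewer. The shortlist of $(i,z_i)$ contains the winner at $i$.

\paragraph{The certificate.} Call a position $j$ \emph{exposed} if, for some query $(i,\gamma)$, the shortlist contains a candidate at $j$, the position $j$ is in a boundary block of $i$, and $\chi(j)\ne\chi(i)$. The record does not depend on the seed, so the expected number of exposed positions is at most $|\Sigma|NM\beta$. Let $c$ consist of $\Pi_0$, the record, and the states at the exposed positions. The record and the seed determine which positions are exposed, so $c$ has the stated entropy.

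\paragraph{Correctness.} Let $z,z'$ have the same certificate and let $y$ be their splice. By symmetry, consider a position $i$ of color $0$. The sequences $y$ and $z$ agree at listed positions, at exposed positions and on color $0$. So if a candidate in the shortlist of $(i,z_i)$ is at a listed position or in a boundary block of $i$, then it is present in $y$ exactly when it is present in $z$.

By \eqref{eq:win}, the winner of $z$ at $i$ is therefore present in $y$. Hence the winner of $y$ ranks at least as high. It is live, because it is present in $z$ or $z'$, so it also belongs to the shortlist. Since $y$ has the same summaries as $z$, \eqref{eq:win} shows that it is present in $z$. The two winners are therefore equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a) and (b)]
Let $N$ be $n+T(n)$ rounded up to a multiple of $M$. We concatenate the certificates of the heads and apply Theorem~\ref{thm:splice}.

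For (a), use Lemma~\ref{l:geo} with $Q=\lceil\log n\rceil$, so that $w=O(\log\log n)$. Take $\theta=\theta_r$ with $r$ uniform subject to $n^{3/4}\le q^r\le n$. An offset is excluded from the sum in the lemma for at most $w$ values of $r$. By \eqref{eq:cut} we can take $\beta=O(\log\log n/\log n)$. With $M=\lceil\sqrt{\log n}\rceil$ we obtain $n=O(N\log\log n/\sqrt{\log n})$.

For (b), take a large $n$ from Lemma~\ref{l:sparse} and let $M=\lceil\sqrt U\rceil$. Suppose $T(n)\le n(\log\log n)^{0.4}$. Then $N\le nU$, so we can take $\beta=O(1/U)$. This gives $n=O(N\log U/\sqrt U)=o(n)$, a contradiction.
\end{proof}

\section{Step III: Short certificates for averaging heads}

We now allow all kinds of heads.

\begin{theorem}\label{thm:average}
Fix a constant bit-size Transformer with a geometric encoding. For all $C\ge1$ and $\varepsilon\in(0,1)$ there is a constant $M$ such that the following holds for all large even $n$ and all multiples $N\in[n,Cn]$ of $M$. There are a seed $\rho$ and a certificate $c$ for all heads with $H(c\mid\rho)=O(\varepsilon N)$, where the constant depends only on the Transformer.
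\end{theorem}

Theorem~\ref{thm:main} follows. If $T(n)\le(C-2)n$ for infinitely many even $n$, then Theorems~\ref{thm:splice} and~\ref{thm:average} give $n/14=O(\varepsilon Cn)$, which fails for small $\varepsilon$.

Here is the idea. An averaging head is determined by the signs of a few sums, and only the sums that are close to zero cause difficulty. In such a sum, the terms from nearby positions reveal the approximate total of the distant terms. At most scales, however, a segment of the run has little information about what precedes it. So that total can be described cheaply, and given the description it has small variance. Then either its terms have small variance or they are negatively correlated. Pinning limits the total correlation, and the differences $q^u-q^{u'}$ are distinct, so the same correlation cannot serve many sums.

\begin{proof}
All parameters below are constants, each chosen after the earlier ones, and $n$ is large in terms of all of them. Choose $M>2k$ with $(\log M)/M\le\varepsilon$. The notation $O_M(\cdot)$ hides constants that depend only on $M$ and the Transformer.

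\paragraph{Tests.} Fix an averaging head and a query vector. For softmax, comparing a coordinate of the mean with a rounding threshold $\xi$ amounts to finding the sign of $\sum_je^{\mathrm{score}_j}(\mathrm{value}_j-\xi)$. For average hardmax, it suffices to know the signs of $\sum_j\mathbf1[\mathrm{score}_j=s]$ and $\sum_j\mathbf1[\mathrm{score}_j=s](\mathrm{value}_j-\xi)$ for each possible score $s$. Hence there is a finite set $\cT$ of real functions, independent of $n$, such that the outputs of all averaging heads at $i$ are determined by their query vectors and the signs (negative, zero or positive) of the sums
\[
S_e=\sum_{j\le i}\tau(z_j,\pos(i-j)),\qquad e=(i,\tau)\in[N]\times\cT.
\]
We call $e$ a \emph{test}. By Fact~\ref{f:core}, $\Pi_0$ determines the contribution to $S_e$ of all blocks that are not boundary blocks of $i$. A boundary block $b$ contributes $\phi(Z_b)$, where the function $\phi$ is determined by $e$ and $b$. These functions belong to a finite set $\Phi$ that depends on $M$ but not on $n$. Let $B\ge1$ bound their absolute values.

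The certificate will reveal a set $W$ of blocks together with their contents. By subadditivity of entropy over the blocks, there is $0<\lambda\le\varepsilon/M$ such that this has entropy at most $\varepsilon N$ whenever $\E|W|\le2\lambda N$. Choose an integer $Q\ge4(k+1)/\lambda$, and let $w$ be as in Lemma~\ref{l:geo}. Call a test \emph{pivotal} in a run if $|S_e|\le2wB$. If a test is not pivotal, changing the contributions of $w$ boundary blocks does not change its sign.

Let $\eta\in(0,1/2)$ be small in terms of $M,\lambda,w$, as required in Claim~\ref{c:W}. Let $\Lambda\ge1/\eta$ be a multiple of $M$. Let the integer $m$ be large and let $0<\delta\le\lambda$ be small, as required in Claim~\ref{c:var}. Put $m'=\lceil m/\varepsilon\rceil$.

\paragraph{Stages.} Let $u_0=\lfloor\log_q(n/\Lambda)\rfloor-1$. For $0\le a<m'$, \emph{stage} $a$ consists of the exponents
\[
G_a=\{u_a-g_a+1,\ldots,u_a\},\qquad\text{where }u_{a+1}=u_a-g_a-\Lambda
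\]
and the constants $g_a$ are chosen in order as follows. Consider the extra offsets, the powers $q^u<N$ with $u>u_a$, and the $\Lambda$ powers with $u_{a+1}<u\le u_a-g_a$. Their number is at most a constant $K_a$ that depends on $g_0,\ldots,g_{a-1}$ but not on $g_a$. Put $\sigma_a=B(K_a+2w)$, and let $g_a$ be a multiple of $w$ with
\begin{equation}\label{eq:g}
g_a\ge\sigma_a^2/\delta.
\end{equation}
Since $u_0-u_{m'}$ is constant, all powers $q^u$ with $u\ge u_{m'}$ are $\Omega(n)$.

For $0\le a\le m'$, divide $[N]$ into consecutive \emph{$a$-segments} of length $\Lambda q^{u_a}$, the last one possibly shorter. These partitions are nested, each segment is a union of blocks, and the number of segments is bounded independently of $n$.

A position $i$ is \emph{central} for stage $a$ if $i-q^{u_a}$ lies in the $a$-segment of $i$ and $i-q^{u_{a+1}}$ lies in the $(a+1)$-segment of $i$. At most $4N/\Lambda$ positions are not central. A test is central if its position is. For a central test $e=(i,\tau)$ and $u\in G_a$, let $s_{e,u}$ be the contribution to $S_e$ of the block that contains $i-q^u$. These blocks are distinct. They lie in the $a$-segment of $i$, before its $(a+1)$-segment. Put
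\[
S_{e,a}=\sum_{u\in G_a}s_{e,u}.
\]

\begin{claim}\label{c:ref}
There are a set $\cA$ of $m$ stages and a function $\Pi_1$ of $x$, which includes $\Pi_0$ and has entropy $O(\varepsilon N)$, with the following property. For each $a\in\cA$ and each test $e$ central for $a$, $\Pi_1$ determines a number that is within $2\sigma_a$ of $S_{e,a}$ whenever $e$ is pivotal.
\end{claim}
\begin{proof}
For an interval $J$, let $X_J$ consist of the states on $J$ and the set of pivotal tests with position in $J$. Let $H_a$ be the sum of $H(X_J\mid\Pi_0)$ over the $a$-segments $J$. Then $0\le H_a\le(\log|\Sigma|+|\cT|)N$. For an $(a+1)$-segment $J$, let $Y_J=X_{J'}$, where $J'$ is the part of the enclosing $a$-segment that precedes $J$. The chain rule gives
\[
H_{a+1}-H_a=\sum_{(a+1)\text{-segments }J}I(X_J;Y_J\mid\Pi_0).
\]
Let $\cA$ consist of the $m$ stages with the smallest increments. These increments sum to $O(Nm/m')=O(\varepsilon N)$.

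For each $a\in\cA$ and each $(a+1)$-segment $J$, apply Fact~\ref{f:ref} to $(X_J,Y_J)$ conditioned on each value of $\Pi_0$. Call the resulting value $g(X_J)$ the \emph{reference} of $J$. Let $\Pi_1$ consist of $\Pi_0$ and all references. Its entropy is $O(\varepsilon N)$ plus a term independent of $n$.

Let $e$ be central and pivotal, with position in $J$. The sum $S_e$ has four parts: a part determined by $\Pi_0$, the contributions of the boundary blocks inside $J$, the sum $S_{e,a}$, and the contributions of at most $K_a$ other blocks. So $S_{e,a}$ is within $\sigma_a$ of a number determined by $\Pi_0$ and $X_J$. By the choice of the reference, some palindrome $\tilde x$ has the same $\Pi_0$ and $X_J$ as $x$, and has the reference as its $Y_J$. The test $e$ is pivotal for $\tilde x$ too, since $X_J$ records this. So the values of $S_{e,a}$ for $x$ and $\tilde x$ differ by at most $2\sigma_a$. As $S_{e,a}$ is a function of $Y_J$, its value for $\tilde x$ is determined by the reference.
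\end{proof}

\paragraph{Sampling and pinning.} Let $R$ contain each test independently with probability $\varepsilon$. Let $\Pi_2$ consist of $\Pi_1$ and the set of pivotal tests in $R$. Next, draw blocks $b_1,\ldots,b_t$ as in Fact~\ref{f:pin} with $P=\lceil\varepsilon N/M\rceil$, and let $\Pi=(\Pi_2,Z_{b_1},\ldots,Z_{b_t})$. The choices $\rho_0=(R,t,b_1,\ldots,b_t)$ form the first part of the seed. We have $H(\Pi\mid\rho_0)=O(\varepsilon N)$.

From now on, $\Var$, $\Cov$ and $I_{b,b'}=I(Z_b;Z_{b'})$ refer to the distribution of $x$ conditioned on the values of $\rho_0$ and $\Pi$. Fact~\ref{f:pin} and Pinsker's inequality give
\begin{equation}\label{eq:pin}
\E\sum_{b,b'}I_{b,b'}\le\frac{N\log|\Sigma|}{\varepsilon},\qquad
\Cov(\phi(Z_b),\phi'(Z_{b'}))^2\le2B^4I_{b,b'}\quad(\phi,\phi'\in\Phi).
\end{equation}
Let $E_a$ be the set of tests that are pivotal and central for stage $a$, and put
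\[
V=\sum_{a\in\cA}\frac1{g_a}\sum_{e\in E_a}\sum_{u\in G_a}\Var(s_{e,u}).
\]

\begin{claim}\label{c:var}
If $m$ is large enough and $\delta$ is small enough, then $\E V\le\eta^2mN$.
\end{claim}
\begin{proof}
Define $V'$ like $V$, with $E_a\cap R$ in place of $E_a$. A test $e\in E_a\cap R$ is pivotal for every palindrome consistent with $\Pi$. So Claim~\ref{c:ref} gives $\Var(S_{e,a})\le4\sigma_a^2$, and by \eqref{eq:g},
\[
\frac1{g_a}\sum_{u\in G_a}\Var(s_{e,u})\le4\delta+\frac1{g_a}\sum_{u\ne u'\in G_a}|\Cov(s_{e,u},s_{e,u'})|.
\]
We sum this over $a\in\cA$ and $e\in E_a\cap R$, and apply the Cauchy--Schwarz inequality to the tuples $(a,e,u,u')$. The squares of their coefficients $1/g_a$ sum to at most $m|\cT|N$.

Each ordered pair of blocks $(b,b')$ arises from at most $M|\cT|$ tuples. Indeed, it determines $q^u-q^{u'}$ up to an error of less than $M$. Distinct pairs $(u,u')$ with $u\ne u'$ give distinct differences, all divisible by $q^{u_{m'}}>2M$. So $(b,b')$ determines $u$, $u'$ and $a$, and leaves at most $M$ choices for the position of $e$. By \eqref{eq:pin} and Jensen's inequality,
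\[
\E V'\le4\delta m|\cT|N+\sqrt{m|\cT|N}\,\Bigl(2B^4M|\cT|\;\E\sum_{b,b'}I_{b,b'}\Bigr)^{1/2}
=O_M\bigl(\delta mN+N\sqrt{m/\varepsilon}\bigr).
\]

It remains to compare $V'$ with $\varepsilon V$. The variances depend on $R$, so we group equal terms first. For each triple $(a,b,\phi)$, let $\nu$ be the number of tests $e\in E_a$ that have a term $s_{e,u}$, $u\in G_a$, with block $b$ and function $\phi$. Let $\nu'$ be the number of these tests in $R$. Then $\nu\le M|\cT|g_a$. For fixed $x$, the count $\nu'$ is binomial with parameters $\nu$ and $\varepsilon$, so $\E|\nu'-\varepsilon\nu|\le\sqrt{M|\cT|g_a}$. Every variance is at most $B^2$, and $g_a\ge1/\delta$. Hence
\[
\E|V'-\varepsilon V|\le\sum_{a\in\cA}\sum_{b,\phi}\frac{B^2\sqrt{M|\cT|g_a}}{g_a}=O_M(\sqrt\delta\,mN).
\]
Together these bounds give $\E V=O_M\bigl(mN(\sqrt\delta/\varepsilon+1/\sqrt{m\varepsilon^3})\bigr)$, which proves the claim.
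\end{proof}

\paragraph{The certificate.} We complete the seed independently of $\rho_0$. Choose $a\in\cA$ uniformly. Divide $G_a$ into intervals of length $w$ and choose one of them, $\{r-w,\ldots,r-1\}$, uniformly. Call $\{q^{r-w},\ldots,q^{r-1}\}$ the \emph{band}. Take $\theta=\theta_r$ from Lemma~\ref{l:geo}, and a uniform phase. Since $\Omega(n)\le q^r\le n$, the frequency is in the permitted range.

Call a pair $(b,\phi)$ \emph{predictable} if, given $\rho_0$ and $\Pi$, some value of $\phi(Z_b)$ has probability at least $1-\eta$. That value is its \emph{prediction}. Let $W$ consist of the following blocks:
\begin{itemize}
\item[(i)] the block of $i-d$, whenever $d\in D$ is outside the band, $d<i$ and $\chi(i-d)\ne\chi(i)$;
\item[(ii)] the block of $i-d$, whenever $d$ is in the band, $d<i$ and $i$ is not central for stage $a$;
\item[(iii)] the block $b$ of a term $s_{e,u}=\phi(Z_b)$, whenever $e\in E_a$, $q^u$ is in the band and $(b,\phi)$ is not predictable;
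\item[(iv)] the block $b$, whenever some pair $(b,\phi)$ is predictable and its prediction is wrong.
\end{itemize}

\begin{claim}\label{c:W}
If $\eta$ is small enough, then $\E|W|\le2\lambda N$.
\end{claim}
\begin{proof}
The set $D$ has $O(\log n)$ elements below $N$. By Lemma~\ref{l:geo} and \eqref{eq:cut}, the expected number of blocks of type (i) is at most $(2(k+1)/Q+o(1))N\le\lambda N$. There are at most $4wN/\Lambda\le4w\eta N$ blocks of type (ii). The expected number of type (iv) is at most $\eta|\Phi|N$.

If $(b,\phi)$ is not predictable, two independent copies of $\phi(Z_b)$ differ with probability at least $\eta$. The values lie in a fixed finite set, so $1=O_M(\Var(\phi(Z_b))/\eta)$. For each $a\in\cA$ and $u\in G_a$, the offset $q^u$ falls in the band with probability $w/(mg_a)$, independently of $x$ and $\rho_0$. So the expected number of blocks of type (iii) is $O_M(w\,\E V/(m\eta))$. By Claim~\ref{c:var} this is $O_M(w\eta N)$.
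\end{proof}

Let $c$ consist of $\Pi$, the set $W$ and the contents of the blocks in $W$. By the choice of $\lambda$, we have $H(c\mid\rho)=O(\varepsilon N)$.

\paragraph{Correctness.} Let $z,z'$ have the same value of $c$ and let $y$ be their splice. By symmetry, consider a test $e$ at a position $i$ of color $0$. We show that $S_e$ has the same sign in $y$ as in $z$. The summaries agree, so a block can contribute differently only if it is a boundary block of $i$, has color $1$ and is not in $W$. By (i), such a block contains $i-d$ for some $d$ in the band. So there are at most $w$ such blocks. If $e$ is not pivotal in $z$, its sign is therefore unchanged.

Suppose $e$ is pivotal in $z$, and let $b$ be such a block, contributing $\phi(Z_b)$. By (ii), $i$ is central. By (iii), $(b,\phi)$ is predictable. The runs $z$ and $z'$ have the same $\Pi$ and the same $W$, so by (iv) the prediction is correct in both. Thus $b$ contributes the same amount in $y$ as in $z$, and $S_e$ is unchanged.

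This shows that $c$ is a certificate for all averaging heads. For the selecting heads, note that an offset lies in the band with probability at most $w/\min_ag_a\le\delta\le\lambda$. So Theorem~\ref{thm:select} applies to the same seed with $\beta=2\lambda$. Since $M\lambda\le\varepsilon$, appending its certificates adds $O(\varepsilon N)$ to the entropy.
\end{proof}

\begin{remark}
Choosing scales at which mutual information is small, as in Claim~\ref{c:ref}, is in the spirit of Tao's entropy decrement argument \cite{tao}. The proof makes no independence assumption about the states. None would be justified, since the states after position $n$ are deterministic functions of the earlier ones.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true if the ratio $q$ depends on $n$. Passing to a subsequence, we may assume that $q$ is constant or tends to infinity. In the second case, $[n/\sqrt q,N]$ eventually contains at most one power of $q$. Applying Fact~\ref{f:dir} to this power and the extra offsets gives $\theta=v/n$ with $v\le Q^{k+1}$ and $\sum_{d\in D,\,d<N}\|\theta d\|\le(k+1)/Q+o(1)$. We can then take the band to be empty, and $\Pi_0$ together with the blocks of type (i) certifies the averaging heads.
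\end{remark}

\section{Conclusion and Future Directions}

Constant bit-size Transformers with geometric-offset attention cannot keep pace with multi-tape TMs, whether they use softmax or hardmax. The obstruction is already present for palindromes. For unique hard attention it extends to every log-sparse pattern, and reversal with geometric offsets costs an essentially logarithmic factor.

Three questions remain. (i) Is constant slowdown impossible for every relative encoding? Our colorings are unlikely to decide this, because logarithmically many random offsets at a single scale already generate an expander \cite{ar}. (ii) Does Theorem~\ref{thm:main} extend to all log-sparse patterns, and does it hold with a polylogarithmic factor? (iii) For hard attention with geometric offsets, can the factor $\sqrt{\log n}$ for palindromes be raised to $\log n$?

\appendix
\section{Proof of Theorem~\ref{thm:hard}(c)}\label{app}

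A Transformer \emph{reverses} its input if the $n$ tokens generated just before its answer token are $x_n,\ldots,x_1$.

\paragraph{Lower bound.} Let $M=\lceil\log n\rceil$ and let $N$ be $n+T(n)$ rounded up to a multiple of $M$. We may assume $N\le n^2$. Let $t_0$ be the most common position of the answer token, and let $x$ be uniform among the inputs whose answer is at $t_0$. Then $H(x)\ge n-\log N$, and the bit $x_j$ reappears at position $t_0-j$. Use the seed from the proof of part (a), for which $\beta=O(\log\log n/\log n)$.

The \emph{advice} consists of $\Pi_0$ and one entry for each head and each position $i$. If the winner at $i$ lies in a boundary block of the color opposite to $i$, the entry is that winner. Otherwise it is blank. For fixed $x$, an entry is nonblank with probability at most $\beta$, and it has $O(M\log n)$ possible values. So the advice has entropy
\[
O\Bigl(N\Bigl(\frac{\log M}M+\beta\log\frac{M\log n}{\beta}\Bigr)\Bigr)=O\Bigl(\frac{N(\log\log n)^2}{\log n}\Bigr).
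\]

The seed, the advice and the input bits of color $0$ determine all states of color $0$. To see this, proceed by position and then by layer. A token of color $0$ is an input bit, or is listed, or follows from the previous state of color $0$. By \eqref{eq:win}, each winner has color $0$, or is listed, or appears in the advice. So it is the highest of the candidates known to be present.

In particular, we recover $x_j$ whenever $\chi(j)=1$ and $\chi(t_0-j)=0$. Shifting the phase by $1/2$ exchanges the colors. So by \eqref{eq:cut} and \eqref{eq:split} with $\nu=n$, the expected number of such $j$ is at least $3n/(8\pi)-o(n)\ge n/9$. Given the seed, $x$ is determined by the advice and the remaining input bits. Therefore
\[
n-\log N\le O\Bigl(\frac{N(\log\log n)^2}{\log n}\Bigr)+\frac{8n}9,
\]
which gives the bound.

\paragraph{Upper bound.} Let $n=2^t$ and index the input by $0\le j<n$. Reversal flips all $t$ binary digits of the index. We flip one digit per round, using two layers and an absolute code that depends on $n$. At the start of round $u\in[t]$, the array occupies the tokens $P_u,\ldots,P_u+n-1$, where $P_1=1$ and $P_{u+1}=P_u+2^{u-1}+4n$.

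Give each position in $[P_u-n,P_u+2n)$ a code bit equal to its binary digit of weight $2^u$. These ranges are disjoint. Among the offsets $1,2,4,\ldots,n$, the head of the first layer selects the leftmost position whose code bit differs from that of the query. Subtracting $2^u$ changes this digit and subtracting a larger power of two does not. So a query $i\in[P_u+2^u,P_u+2n)$ selects $i-2^u$.

Now consider the position $P_u+2^{u-1}+j$, where $0\le j<n$. A second code bit gives it the digit of $j$ of weight $2^{u-1}$. If this digit is $1$, the position keeps the selected entry, which has index $j-2^{u-1}$. If it is $0$, the position keeps its own token, which has index $j+2^{u-1}$. The first layer thus produces the array with this digit flipped. The head of the second layer reads the fixed offset $4n-1$, and the entry it reads is emitted as the next token. This places the new array at $P_{u+1}$. After round $t$ the absolute code triggers the answer token. The encoding is geometric with $q=2$, and $O(n\log n)$ tokens are generated. \qed

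\end{document}
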